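# Exact Symmetric Continuous Representations for All Crystallographic Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A field with crystallographic symmetry can be modeled by combining fixed invariant bases with coefficients that are chosen freely on one polytope. Lin et al. (2026) proved that $[W_a:G]$ bases give approximation in $L^2$ when the group $G$ lies in an affine reflection group $W_a$. However, their theorem is only approximate, and $W_a$ need not exist above dimension three.

We remove both limitations. For every crystallographic group in every dimension, we obtain explicit bases from the resolvent of a finite graph Laplacian. They represent every $C^1$ invariant function exactly, with unique coefficients that lose one derivative, and they approximate every continuous invariant function uniformly at the Jackson rate. A variant represents all Hölder invariant functions exactly. When $W_a$ exists, the number of bases and the coefficient space are those of Lin et al. We prove that neither the number of bases nor, in dimension at least two, the Hölder exponents of the coefficients can be improved. We also determine the exact loss of the earlier trigonometric bases, which reaches six derivatives in the plane.

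## 1 Introduction

Periodic patterns, lattice materials and crystal potentials are described by functions invariant under a crystallographic group $G$. To optimize over such functions, one wants a parameterization in which every choice of parameters gives a continuous invariant field. Copying an arbitrary function from an asymmetric unit does not provide one, because the copies need not agree along their boundaries.

Lin et al. (2026) address this problem by placing $G$ inside an affine reflection group $W_a$. With $r=[W_a:G]$, they construct $G$-invariant trigonometric polynomials $\zeta_1,\dots,\zeta_r$ such that the sums $\sum_j h_j\zeta_j$, with $h_j$ continuous and $W_a$-invariant, are $L^2$-dense among continuous $G$-invariant functions. They also show that a suitable $W_a$ exists for all $G$, up to linear conjugacy, only in dimensions $n\le3$.

However, density does not say which functions the model contains, or whether the coefficients stay bounded as the error tends to zero. The distinction matters. For the group $p6$, we show that some $C^5$ invariant function has no decomposition in these bases, or in any finite family of smooth bases.

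To resolve this, we change the bases. We cut space into chambers, record the adjacencies of their orbits in a finite graph, and invert the identity plus a Laplacian whose weights blow up at the chamber walls. This gives four results.

1. **Exactness.** With the same $r$ and the same coefficient space, every $C^1$ invariant function decomposes exactly. A second family of $r$ bases decomposes every Hölder invariant function.
2. **All dimensions.** The construction needs only a piecewise affine folding onto a polytope, which every crystallographic group has.
3. **Optimality.** For $n,r\ge2$, some finite family of bases gives all functions of smoothness $s$ coefficients of smoothness $t$ if and only if $t\le s-1$ or $t<\min(s,1)$. Our two families attain this whole range.
4. **The cost of smooth bases.** The bases of Lin et al. decompose all functions of smoothness $s$ if and only if $s$ exceeds an explicit integer $d$.

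**Organization.** Section 2 fixes notation. Section 3 states the results, and Section 4 gives the formula for the bases. Appendix A discusses earlier work. Appendices B–E contain the proofs, and Appendix F lists $d$ for the 17 planar groups.

## 2 Preliminaries

**Crystallographic groups.** A crystallographic group $G$ is a discrete group of isometries of $\mathbb R^n$ with compact quotient. We write $G_x$ for the stabilizer of $x$. An affine reflection group $W_a$ is a crystallographic group generated by reflections. Its mirrors cut space into closed *alcoves*. We use the following classical facts (Bourbaki, 2002, Ch. V, §§3 and 5).

- Each alcove is a product of simplices and meets each orbit once. The group acts simply transitively on alcoves.
- The pointwise stabilizer of a nonempty set is generated by the reflections it contains.
- Let $\Delta_x$ be the product of affine equations of the mirrors through $x$. Then $\Delta_x\circ w=\det(w)\Delta_x$ for all $w$ fixing $x$, and $\Delta_x$ divides every polynomial with this property.

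**Symmetric functions.** Let $C_G$ be the space of real continuous $G$-invariant functions, and let $\omega_f$ be the modulus of continuity of $f$. For $s=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$, we put $\mathrm{Lip}^s=C^{k,\alpha}$. Thus $\mathrm{Lip}^1$ is the Lipschitz class. The Banach space of invariant functions in $\mathrm{Lip}^s(\mathbb R^n)$ is $\mathrm{Lip}^s_G$. Smoothness on a polytope means smoothness up to its boundary. The letters $C,c$ denote positive constants that may change from line to line.

**Model polytope.** Let $P\subset\mathbb R^n$ be an $n$-dimensional product of simplices. Let $\lambda_1,\dots,\lambda_m:P\to[0,1]$ be the barycentric coordinates of all its factors, so that its facets are $P_b=\{\lambda_b=0\}$. In the factor containing $\lambda_b$, let $v_b$ be an edge vector pointing to the vertex where $\lambda_b=1$. Then
$$R_b(y)=y-\lambda_b(y)v_b$$
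is an affine retraction of $P$ onto $P_b$.

## 3 Exact Symmetric Representations

### 3.1 From Reflections to Foldings

**Example 3.1 (Decomposition for $p6$).** Take $G=p6$ and $W_a=p6mm$, whose alcove $P$ is a triangle. Each $f\in C_G$ splits as $f_++f_-$, where $f_+$ is even and $f_-$ is odd under all reflections of $W_a$. To decompose $f$, we must divide $f_-$ by a fixed odd function. A smooth odd function vanishes on all six mirrors through a sixfold center, so it has a zero of order at least six there.

Consider instead the odd function given on $P$ by
$$\chi=\Bigl(1+\frac2{\lambda_1}+\frac2{\lambda_2}+\frac2{\lambda_3}\Bigr)^{-1}.$$
Then $f_-/\chi=f_-+2\sum_b f_-/\lambda_b$. Since $f_-$ vanishes on each side of $P$, each term $f_-/\lambda_b$ is a first difference quotient. It is therefore continuous whenever $f$ is $C^1$.

The example raises three questions. (i) **Existence of a folding:** what replaces the alcove when $W_a$ does not exist? (ii) **Existence of a decomposition:** do first differences suffice for every group? (iii) **Optimality:** can other bases do better? We take them in this order.

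**Definition 3.2.** A *folding* for $G$ consists of a $G$-invariant, locally finite, face-to-face tiling of $\mathbb R^n$ by convex polytopes, called *chambers*, and a continuous $G$-invariant map $\pi:\mathbb R^n\to P$ that is an affine bijection from each chamber onto $P$. Its *degree* $r$ is the number of $G$-orbits of chambers.

**Proposition 3.3.** *Every crystallographic group has a folding onto a simplex. If $G\le W_a$, then reflection into an alcove is a folding of degree $[W_a:G]$, and for this folding $\{\varphi\circ\pi:\varphi\in C(P)\}=C_{W_a}$.*

Given a folding, we say that $\xi_1,\dots,\xi_M\in C_G$ *decompose* $f$ if
$$f(x)=\sum_{j=1}^M\varphi_j(\pi(x))\,\xi_j(x)\qquad\text{for all }x\in\mathbb R^n,\tag{1}$$
with coefficients $\varphi_j\in C(P)$. No boundary condition is imposed on the coefficients. For the alcove folding, (1) is the form used by Lin et al.

### 3.2 Exact Decomposition

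**Theorem 3.4 (Main theorem).** *Let $G$ be a crystallographic group in any dimension, with a folding of degree $r$. There are Lipschitz functions $\eta_1,\dots,\eta_r\in C_G$, rational inside each chamber, with $\eta_j\ge0$ and $\sum_j\eta_j=1$, that have the following properties.*

*(i) They decompose every $f\in C_G$ of class $C^1$, with unique coefficients. The linear map $f\mapsto\varphi$ is bounded from $C^k$ to $C^{k-1}(P)$ for every integer $k\ge1$, and from $\mathrm{Lip}^s_G$ to $\mathrm{Lip}^{s-1}(P)$ for every $s>1$.*

*(ii) For every $f\in C_G$ and $N\ge1$, there are polynomials $\varphi_j$ of degree at most $N$ with*
$$\Bigl\|f-\sum_{j=1}^r(\varphi_j\circ\pi)\,\eta_j\Bigr\|_\infty\le C\,\omega_f(1/N).$$
*If $f\in\mathrm{Lip}^s_G$ with $s>0$, the right side can be replaced by $CN^{-s}\|f\|_{\mathrm{Lip}^s}$. The constants depend only on the folding and on $s$.*

Thus the derivative lost in (i) does not affect the rate in (ii). Since the bases form a partition of unity, a uniform error $\epsilon$ in the coefficients changes the field by at most $\epsilon$.

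Rougher functions need bases adapted to their modulus of continuity. A *gauge* is a continuous function $\psi:[0,1]\to[0,\infty)$ that vanishes exactly at $0$.

**Theorem 3.5.** *For each folding of degree $r$ and each gauge $\psi$, there is a partition of unity $\eta^\psi_1,\dots,\eta^\psi_r\in C_G$ that decomposes, with unique coefficients, every $f\in C_G$ satisfying $\omega_f(\tau)=o(\psi(\tau))$ as $\tau\to0$.*

*For $\psi(\tau)=1/\log(e/\tau)$, this includes $\mathrm{Lip}^s_G$ for every $s>0$, and the coefficients of $f\in\mathrm{Lip}^s_G$ lie in $\mathrm{Lip}^t(P)$ for all $0<t<\min(s,1)$.*

In particular, any equicontinuous subset of $C_G$ is decomposed by a single family of $r$ bases. Take $\psi(\tau)=\sqrt{\tau+\omega(\tau)}$, where $\omega$ is a common continuous modulus of continuity.

### 3.3 Optimality

The next theorem allows arbitrary continuous bases, in any finite number.

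**Theorem 3.6.** *Fix a folding of degree $r$.*

*(i) If $M<r$, the functions (1) are not dense in $C_G$ for the $L^2$ norm on a unit cell.*

*(ii) If $r\ge2$, no finite family decomposes all of $C_G$.*

*(iii) Let $n,r\ge2$ and $s,t>0$. Some finite family in $C_G$ decomposes every $f\in\mathrm{Lip}^s_G$ with coefficients in $\mathrm{Lip}^t(P)$ if and only if*
$$t\le s-1\qquad\text{or}\qquad t<\min(s,1).$$

Part (ii) is an instance of a known obstruction (Pavlov and Troitsky, 2010, Lemmas 3.2–3.4). We include it to show that exactness requires some hypothesis on $f$.

### 3.4 Comparison with Hironaka Bases

Let $G$ be a proper subgroup of $W_a$. The $G$-invariant trigonometric polynomials form a free module of rank $r=[W_a:G]$ over the $W_a$-invariant ones (Lin et al., 2026, App. C). We call a basis of this module a *Hironaka basis*.

Let $N_x$ be the number of mirrors of $W_a$ through $x$. Let $\nu_x$ be the least degree of a nonzero polynomial $q$, homogeneous about $x$, such that $q\circ g=\det(g)q$ for all $g\in G_x$. Define
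$$d=\max_{x\in\mathbb R^n}\,(N_x-\nu_x).$$
Some reflection of $W_a$ is not in $G$, and a generic point of its mirror shows that $d\ge1$.

**Theorem 3.7.** *Use the alcove folding of $W_a$.*

*(i) Let $\zeta_1,\dots,\zeta_r$ be a Hironaka basis, and let $s>d$ be a noninteger. Every $f\in\mathrm{Lip}^s_G$ equals $\sum_jh_j\zeta_j$ for unique $h_j\in\mathrm{Lip}^{s-d}_{W_a}$.*

*(ii) If a finite family in $\mathrm{Lip}^d_G$ decomposes every $f\in\mathrm{Lip}^s_G$, then $s>d$. If the coefficients can always be taken in $\mathrm{Lip}^t(P)$, then $t\le s-d$.*

So Hironaka bases lose exactly $d$ derivatives, and no smooth bases lose fewer. If $G$ preserves orientation, then $\nu_x=0$ and $d=\max_xN_x\ge n$. By contrast, the loss in Theorem 3.4 is one for every group.

## 4 Computation of the Bases

Choose chambers $K_1,\dots,K_r$ representing the orbits. For a chamber $K$, write $\iota_K=(\pi|_K)^{-1}$, and abbreviate $\iota_i=\iota_{K_i}$. Let $K^b$ be the other chamber containing the facet $\iota_K(P_b)$.

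The map $K\mapsto K^b$ is an involution commuting with $G$. It induces an involution $\sigma_b$ of $\{1,\dots,r\}$, possibly with fixed points. Define symmetric $r\times r$ matrices by
$$(L_bu)_i=u_i-u_{\sigma_b(i)}.$$
For $y$ in the interior of $P$, set
$$E_\psi(y)=\Bigl(I+\sum_{b=1}^m\frac{L_b}{\psi(\lambda_b(y))}\Bigr)^{-1}.\tag{2}$$
Lemma C.1 shows that this matrix exists and extends continuously to $P$. The bases are
$$\eta_j^\psi(x)=E_\psi(\pi(x))_{ij}\qquad\text{for $x$ in a chamber of orbit }i.\tag{3}$$
Theorem 3.4 uses $\psi(\tau)=\tau$. Evaluation at an interior point takes one $r\times r$ linear solve, which is independent of the coefficients. With the supergroups of Lin et al., $r\le4$ for all planar groups.

When $r=2$, put $\varepsilon=1$ on the first orbit of chambers and $\varepsilon=-1$ on the second. The bases of Theorem 3.4 are then $(1\pm\chi)/2$, where
$$\chi=\varepsilon\Bigl(1+\sum_{b:\ \sigma_b\ne\mathrm{id}}\frac2{\lambda_b\circ\pi}\Bigr)^{-1}.$$

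**Example 4.1 (No reflection supergroup).** Let $G$ be the semidirect product of the root lattice $A_4$ with $\mathrm{Aut}(A_4)$. This group has no affine reflection supergroup, even after linear conjugation, since no Weyl group of rank four has order divisible by $240$ (compare Lin et al., 2026, App. B).

The group $G$ is generated by the affine Weyl group of $A_4$ and the alcove symmetry that exchanges the barycentric coordinates $p_1\leftrightarrow p_4$ and $p_2\leftrightarrow p_3$. Let $p_0,\dots,p_4$ be the coordinates of $x$ after reflection into the alcove, and put $u=p_1-p_4$ and $v=p_2-p_3$. Then
$$\pi(x)=\bigl(p_0,\ 2\min(p_1,p_4),\ 2\min(p_2,p_3),\ |u|,\ |v|\bigr)$$
is a folding onto a simplex. It has two orbits of chambers, distinguished by the sign of $uv$. Hence two bases suffice:
$$\eta_{1,2}=\frac12\Bigl(1\pm\frac{uv}{|uv|+2|u|+2|v|}\Bigr),$$
where the fraction is $0$ at $u=v=0$.

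## 5 Conclusion

The resolvent (2) replaces an $L^2$ approximation theorem for subgroups of reflection groups by an exact decomposition for all crystallographic groups. For a given folding, it uses the fewest possible bases and, for $n\ge2$, attains every feasible pair of smoothness exponents.

The bases of Theorem 3.4 are only guaranteed to be Lipschitz. Theorem 3.7 shows that when $d>1$, smooth bases cannot have the same properties. We have not minimized the degree over all foldings, and we make no empirical claim about pattern generation.

## Appendix A. Background

**Crystallographic representations.** The closest work is Lin et al. (2026). We take from it the form (1) with reflection-invariant coefficients. Its planar bases build on Kim et al. (2001). Its decomposition of trigonometric polynomials holds in every dimension, but its theorem for continuous functions assumes a reflection supergroup.

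Adams and Orbanz (2023) treat every crystallographic group in two other ways: by an infinite eigenfunction expansion, and by factoring through an embedding of the orbit space, generally in a higher dimension. Zhang et al. (2025) construct symmetry-adapted Fourier bases. In (1), the sum is finite and each coefficient has only $n$ variables.

**Other symmetrizations.** Dym et al. (2024) show that canonicalization often cannot be continuous, and restore continuity by weighted averaging over a compact group. Our partitions of unity have a similar purpose, although they weight independent coefficient functions. Pavlov and Troitsky (2010) study the module of continuous functions on a branched covering. The square-root argument for Theorem 3.6(ii) follows their Lemma 3.2.

**Loss of derivatives.** Whitney (1943) and Barbançon (2008) study the loss incurred when a reflection-invariant function is written as a function of the basic polynomial invariants. We study a different quantity, the smoothness of module coefficients in the original coordinates. Our difference quotients are analogous to the divided differences of Demazure (1973).

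**Ingredients.** Barycentric chambers and the involutions $\sigma_b$ come from Delaney–Dress tiling theory (Dress, 1987). Quotients of Coxeter complexes were used to construct bases of polynomial invariants by Garsia and Stanton (1984). The inverse of the identity plus a graph Laplacian is the forest matrix, which is known to be doubly stochastic (Chebotarev and Shamis, 1997). Lemma C.1(ii) is the familiar bound on the current through one edge of an electrical network. Our contribution is the use of this matrix with weights singular at the walls, the resulting decomposition, and the sharp regularity bounds.

## Appendix B. Foldings

**Proof of Proposition 3.3.** An orbit of $G$ is uniformly discrete and relatively dense. Its Voronoi cells therefore form a $G$-invariant, locally finite, face-to-face tiling by convex polytopes.

Subdivide this tiling barycentrically, using centroids of faces. Each $n$-simplex has exactly one vertex that is the centroid of a $k$-face, for each $k=0,\dots,n$. Send every such centroid to vertex $k$ of a fixed simplex, and extend affinely on simplices. The resulting map is continuous and bijective on each $n$-simplex. It is invariant because $G$ preserves centroids and dimensions.

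If $G\le W_a$, the assertions follow from the facts on alcoves in Section 2. In particular, simple transitivity identifies the orbits of alcoves with $G\backslash W_a$. ∎

For any folding, $r$ is finite by cocompactness and local finiteness. Also $\iota_{gK}=g\circ\iota_K$ for $g\in G$, so $G$ acts freely on chambers. To $f\in C_G$ we associate its *profile*
$$F=(f\circ\iota_1,\dots,f\circ\iota_r):P\to\mathbb R^r.$$

**Lemma B.1 (Gluing).** *The map $f\mapsto F$ is a bijection from $C_G$ onto*
$$\{F\in C(P;\mathbb R^r):\ L_bF=0\text{ on }P_b\text{ for all }b\}.$$
*If $F$ is Lipschitz, so is $f$. If $r\ge2$, some $\sigma_b$ is not the identity.*

**Proof.** The maps $\iota_K$ and $\iota_{K^b}$ agree on $P_b$, so every profile satisfies the boundary conditions. Conversely, given such an $F$, define $f=F_i\circ\pi$ on each chamber of orbit $i$. We must check agreement at a point $x\in K\cap K'$.

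Take a ball about $x$ that meets only faces containing $x$. Join an interior point of $K$ to an interior point of $K'$ by a generic segment in this ball. The segment avoids all faces of codimension at least two. It thus gives a chain of chambers in which consecutive members share a facet containing $x$. If that facet has type $b$, then $\pi(x)\in P_b$, and the two values at $x$ agree by hypothesis.

Hence $f$ is well defined and invariant. It is continuous by local finiteness. If $F$ is Lipschitz, then $f$ has a common Lipschitz constant on all chambers, because there are finitely many orbits. Cutting a segment into pieces contained in chambers gives the same constant on $\mathbb R^n$.

Finally, a generic segment joins any two chambers by a chain of adjacent ones. If every $\sigma_b$ were the identity, there would be only one orbit. ∎

## Appendix C. Resolvent Decomposition

### C.1 The Forest Matrix

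**Lemma C.1.** *For $\rho\in(0,\infty)^m$, the matrix $A(\rho)=I+\sum_b\rho_b^{-1}L_b$ is invertible. Its inverse $E(\rho)$ has the following properties.*

*(i) It is symmetric, with nonnegative entries and row sums one.*

*(ii) Every entry of $L_bE$ and of $EL_b$ has absolute value at most $\rho_b$.*

*(iii) It extends to a Lipschitz function on $[0,\infty)^m$, on which (i) and (ii) still hold.*

**Proof.** Each $L_b$ is symmetric and satisfies $L_b^2=2L_b$, so it is positive semidefinite. Thus $A$ is symmetric and invertible. It fixes the all-ones vector, so the row sums of $E$ are one.

Let $u=Ee_j$. At an index $i$ where $u_i$ is least, $(L_bu)_i\le0$ for all $b$. Hence $u_i\ge(Au)_i\ge0$, which proves (i).

For (ii), suppose $u_i>u_{\sigma_b(i)}$, and let $U=\{k:u_k\ge u_i\}$. Sum the equations $Au=e_j$ over $U$. Contributions from pairs inside $U$ cancel, leaving
$$1\ \ge\ \sum_{k\in U}u_k+\sum_{b'}\ \sum_{\substack{k\in U\\ \sigma_{b'}(k)\notin U}}\frac{u_k-u_{\sigma_{b'}(k)}}{\rho_{b'}}\ \ge\ \frac{u_i-u_{\sigma_b(i)}}{\rho_b}.$$
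The last inequality holds because all terms are nonnegative. Exchanging $i$ and $\sigma_b(i)$ handles the other sign, and $EL_b=(L_bE)^{\mathsf T}$.

For (iii), differentiate the inverse:
$$\frac{\partial E}{\partial\rho_b}=\rho_b^{-2}EL_bE=\tfrac12\,(\rho_b^{-1}L_bE)^{\mathsf T}(\rho_b^{-1}L_bE).$$
By (ii), all entries are bounded by $r/2$. So $E$ is Lipschitz on the open orthant and extends to its closure. ∎

It follows that $E_\psi$ is continuous on $P$, and that $L_bE_\psi=0$ on $P_b$. By Lemma B.1, its columns are the profiles of functions $\eta_j^\psi\in C_G$, which are given by (3). These functions form a partition of unity. For $\psi(\tau)=\tau$, they are Lipschitz and rational inside each chamber.

For these bases, equation (1) is equivalent to
$$F=E_\psi\,\varphi\quad\text{on }P.\tag{4}$$
By continuity, it suffices to check (4) in the interior of $P$. There $E_\psi$ is invertible, so continuous coefficients are unique.

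### C.2 Proof of Theorem 3.4

Let $E$ denote $E_\psi$ for $\psi(\tau)=\tau$. For $u\in C^1(P;\mathbb R^r)$, define
$$D_bu(y)=\int_0^1(\partial_{v_b}u)\bigl(y-\theta\lambda_b(y)v_b\bigr)\,d\theta,\qquad \mathcal Du=u+\sum_bL_bD_bu.$$
The maps $y\mapsto y-\theta\lambda_b(y)v_b$ are affine, send $P$ into itself, and have uniformly bounded linear parts. Hence $\mathcal D$ is bounded from $C^k$ to $C^{k-1}$, and from $\mathrm{Lip}^s$ to $\mathrm{Lip}^{s-1}$ for $s>1$. It also preserves the polynomials of degree at most $N$.

The fundamental theorem of calculus gives $\lambda_bD_bu=u-u\circ R_b$. Therefore, in the interior of $P$,
$$E\,\mathcal Du=u-\sum_b\lambda_b^{-1}EL_b\,(u\circ R_b).\tag{5}$$

**Part (i).** For a profile $F$, Lemma B.1 gives $L_b(F\circ R_b)=0$. If $f$ is $C^1$, then (5) shows that $\varphi=\mathcal DF$ solves (4). The bounds follow from those for $\mathcal D$, since each $\iota_i$ is affine.

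**Part (ii).** Extend each $\iota_i$ affinely to $\mathbb R^n$, so that $F$ is defined on a cube containing $P$. Jackson's theorem (Timan, 1963) states that a continuous function $g$ on a cube is uniformly within $C\omega_g(1/N)$ of a polynomial of degree at most $N$. For $g\in\mathrm{Lip}^s$, it gives the bound $CN^{-s}\|g\|_{\mathrm{Lip}^s}$.

Let $p$ be a vector of such approximations to the components of $F$, and put $\varphi=\mathcal Dp$. By (5) and $L_b(F\circ R_b)=0$,
$$E\varphi-F=(p-F)-\sum_b\lambda_b^{-1}EL_b\,\bigl((p-F)\circ R_b\bigr).$$
The entries of $\lambda_b^{-1}EL_b$ are bounded by one, by Lemma C.1(ii). Taking the maximum over components and over $P$ gives
$$\|E\varphi-F\|_\infty\le(1+mr)\,\|p-F\|_\infty.$$
The left side is the error in the theorem. ∎

### C.3 Proof of Theorem 3.5

In the interior of $P$, the solution of (4) is
$$\varphi=F+\sum_b\frac{L_bF}{\psi(\lambda_b)}.$$
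We have
$$|L_bF(y)|=|L_bF(y)-L_bF(R_by)|\le C\omega_f(\lambda_b(y)).$$
If $\omega_f=o(\psi)$, the term indexed by $b$ therefore extends continuously by zero to $P_b$. This proves the first assertion.

For the logarithmic gauge, we may assume $0<t<s\le1$. Put $u=L_bF$, so that $u\in\mathrm{Lip}^s(P)$ and $|u|\le C\lambda_b^s$. We must show that $u\log(e/\lambda_b)$ is $t$-Hölder.

Take $y,y'$ at distance $\delta\le1$. Write $\lambda=\lambda_b(y)$ and $\lambda'=\lambda_b(y')$, ordered so that $\lambda\le\lambda'\le\lambda+C\delta$. If $\lambda\le\delta$, both values of the function are $O(\delta^t)$, because $\tau^s\log(e/\tau)\le C\tau^t$ on $(0,1]$. If $\lambda>\delta$, their difference is at most
$$|u(y)-u(y')|\log\frac e{\lambda'}+|u(y)|\log\frac{\lambda'}{\lambda}\ \le\ C\delta^s\log\frac e\delta+C\lambda^{s-1}\delta\ \le\ C\delta^t.\qquad∎$$

## Appendix D. Lower Bounds for Arbitrary Bases

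### D.1 Test Functions

Fix a smooth function $\beta$ supported in the open unit ball. Consider balls $B(x_k,\delta_k)$, with $\delta_k\le1$, whose images under all elements of $G$ are pairwise disjoint. Suppose there are finitely many, or that $\delta_k\to0$. For $|c_k|\le1$, the function
$$f(x)=\sum_k\sum_{g\in G}c_k\,\delta_k^s\,\beta\Bigl(\frac{gx-x_k}{\delta_k}\Bigr)\tag{6}$$
lies in $\mathrm{Lip}^s_G$, with norm bounded in terms of $\beta$ and $s$.

Indeed, each summand has bounded norm by scaling, and a comparison between two points involves at most two summands. The derivatives of order less than $s$ converge uniformly in the sum over $k$.

**Lemma D.1.** *Let $y(\tau)=y_0+\tau v$, $0\le\tau\le\tau_0$, be a nonconstant segment in $P$ that is interior for $\tau>0$. Let $0\ne u\in\mathbb R^r$, and put $Jf(\tau)=\langle u,F(y(\tau))\rangle$. For $s>0$, there is no finite-dimensional space $V$ of functions of $\tau$ such that*
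$$Jf\in V+o(\tau^s)\quad(\tau\to0)\qquad\text{for all }f\in\mathrm{Lip}^s_G.$$

**Proof.** Choose $i$ with $u_i\ne0$, and put $\tau_k=2^{-k}\tau_0$ and $x_k=\iota_i(y(\tau_k))$. By convexity, for small $\kappa>0$ the balls $B(x_k,\kappa\tau_k)$ are disjoint and lie in the interior of $K_i$. Their images under $G$ are disjoint because $G$ acts freely on chambers.

With $\beta(0)=1$, formula (6) gives $Jf(\tau_k)=u_ic_k\kappa^s\tau_k^s$. If $V$ existed, every bounded sequence would differ by a null sequence from $(\tau_k^{-s}p(\tau_k))_k$ for some $p\in V$. This is impossible because $\ell^\infty/c_0$ is infinite-dimensional. ∎

### D.2 Proof of Theorem 3.6

Let $\xi_1,\dots,\xi_M\in C_G$, and let $\Xi(y)$ be the $r\times M$ matrix whose columns are their profiles.

**Part (i).** The range of $\Xi(y)$ has codimension at least $r-M$. Hence the squared distances from $e_1,\dots,e_r$ to this range sum to at least $r-M$.

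Take a nonzero continuous function $p$ supported in the interior of $P$. Each $pe_i$ is a profile, and for any coefficient vectors $\varphi^{(i)}$,
$$\sum_{i=1}^r\int_P|pe_i-\Xi\varphi^{(i)}|^2\ \ge\ (r-M)\int_Pp^2>0.$$
The $L^2$ norms of a function on a unit cell and of its profile are equivalent. So these $r$ functions cannot all be approximated.

For the remaining parts, choose $b,i$ with $\sigma_b(i)\ne i$, and set
$$\gamma_j=(L_b\Xi)_{ij}.$$
Each $\gamma_j$ is continuous and vanishes on $P_b$. Any decomposition of $f$ gives
$$(L_bF)_i=\sum_j\varphi_j\gamma_j.\tag{7}$$
Fix $z_0$ in the relative interior of $P_b$. We use the notation of Lemma D.1 with $y(\tau)=z_0+\tau v_b$ and $u=e_i-e_{\sigma_b(i)}$.

**Part (ii).** Put $a_k=\tau_k+\sum_j|\gamma_j(y(\tau_k))|$, a positive null sequence. In the proof of Lemma D.1, give the bumps heights $\sqrt{a_k}$. This defines $f\in C_G$ with $Jf(\tau_k)=\sqrt{a_k}$. But (7) would give $Jf(\tau_k)=O(a_k)$.

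**Part (iii).** Sufficiency follows from Theorems 3.4 and 3.5. For necessity, suppose the $\xi_j$ decompose all of $\mathrm{Lip}^s_G$ with coefficients in $\mathrm{Lip}^t(P)$, where $t\ge\min(s,1)$. We must prove $t\le s-1$.

If $s\le1$, then $t\ge s$. Since $\gamma_j(y(\tau))\to0$, equation (7) gives
$$Jf(\tau)=\sum_j\varphi_j(z_0)\gamma_j(y(\tau))+o(\tau^s).$$
This contradicts Lemma D.1. Thus $s>1$ and $t\ge1$.

*Step 1: the coefficients on a wall determine a derivative of $f$.* Let $K=K_i$ and $K'=K^b$. These are the only chambers containing $x_0=\iota_K(z_0)$, and they belong to different orbits. An element fixing $x_0$ must therefore preserve $K$, so it is the identity.

Choose an open ball $B$ about $x_0$ whose images under $G$ are pairwise disjoint. Choose a closed $(n-1)$-dimensional cube $Q$ in the relative interior of $P_b$ with $\iota_K(Q)\subset B$.

The linear parts of $\iota_K$ and $\iota_{K'}$ send $v_b$ to vectors pointing to opposite sides of the common facet. Their difference $e$ is nonzero. For $z\in Q$, define
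$$\mathcal Tf(z)=\lim_{\tau\downarrow0}\tau^{-1}(L_bF)_i(z+\tau v_b)=(\partial_ef)(\iota_K(z)).$$
The operator $\mathcal T:\mathrm{Lip}^s_G\to C(Q)$ is bounded. Since $\varphi_j$ is Lipschitz and $\gamma_j(z+\tau v_b)\to0$, equation (7) gives
$$\mathcal Tf(z)=\lim_{\tau\downarrow0}\sum_j\varphi_j(z)\,\frac{\gamma_j(z+\tau v_b)}\tau.$$
For fixed $z$, the vectors $a\in\mathbb R^M$ for which $\lim_{\tau\downarrow0}\tau^{-1}\sum_ja_j\gamma_j(z+\tau v_b)$ exists in $\mathbb R$ form a subspace. Extend this limit to a linear functional $\ell_z$ on $\mathbb R^M$. It does not depend on $f$, and
$$\mathcal Tf(z)=\ell_z(\varphi(z)).\tag{8}$$

*Step 2: uniform bounds.* The sets $\{z:\|\ell_z\|\le\Lambda\}$, for $\Lambda\in\mathbb N$, cover $Q$. By Baire's theorem, one of them is dense in a closed subcube $Q'$.

Let $X_N$ consist of the $f\in\mathrm{Lip}^s_G$ that have coefficients of $\mathrm{Lip}^t$ norm at most $N$. The sets $X_N=NX_1$ are convex and symmetric, and they cover $\mathrm{Lip}^s_G$. By Baire's theorem again, $\overline{X_1}$ is a neighborhood of zero. Hence each bounded subset of $\mathrm{Lip}^s_G$ lies in some $\overline{X_N}$.

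*Step 3: counting.* For $0<\epsilon<1$, a bounded subset of $\mathrm{Lip}^t(Q')$ is covered by at most $\exp(C\epsilon^{-(n-1)/t})$ sets of uniform diameter at most $\epsilon$ (Kolmogorov and Tikhomirov, 1959).

By (8), two coefficient vectors that are uniformly close on $Q'$ give values of $\mathcal Tf$ that are close, up to the factor $\Lambda$, on a dense subset of $Q'$. By continuity, they are close on all of $Q'$. The same covering bound, with a constant depending on $N$, therefore holds for $\mathcal T(X_N)|_{Q'}$. Taking closures gives it for $\mathcal T(\overline{X_N})|_{Q'}$.

Now choose $\beta$ with $\partial_e\beta(0)=1$. For small $\delta$, place at least $c\delta^{-(n-1)}$ disjoint balls of radius $\delta$ inside $B$, with centers in $\iota_K(Q')$. Use (6) with all choices of signs $c_k=\pm1$. The resulting functions lie in one set $\overline{X_N}$, independent of $\delta$.

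At the centers, $\partial_ef$ takes the values $c_k\delta^{s-1}$. So the images of these functions under $\mathcal T$ have mutual distances at least $2\delta^{s-1}$ on $Q'$. The covering bound with $\epsilon=\delta^{s-1}$ yields
$$\delta^{-(n-1)}\le C\,\delta^{-(n-1)(s-1)/t}.$$
Since $n\ge2$, letting $\delta\to0$ gives $t\le s-1$. ∎

## Appendix E. Sharp Loss for Hironaka Bases

Write $W=W_a$, and fix a Hironaka basis $\zeta_1,\dots,\zeta_r$. Let $T\le G$ be an integer multiple of the translation lattice of $W$. It is normal in $W$. All trigonometric polynomials below are $T$-periodic, and we allow complex coefficients.

### E.1 The Inverse Evaluation Matrix

Extend the action of $W$, its mirrors, and all trigonometric polynomials to $\mathbb C^n$. Define the square matrix
$$Z(z)=\bigl(\zeta_j(wz)\bigr)_{Gw\in G\backslash W,\ 1\le j\le r}.$$

**Lemma E.1.** *The matrix $Z$ is invertible off the complex mirrors. For each $x\in\mathbb R^n$, the matrix $\Delta_xZ^{-1}$ extends holomorphically to a neighborhood of $x$.*

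**Proof.** Trigonometric polynomials are Laurent polynomials on $\mathbb C^n/T\cong(\mathbb C^\times)^n$. They therefore realize arbitrary first-order jets at finitely many points of this quotient. Averaging over $G/T$ shows that, at finitely many points in distinct $G$-orbits, invariant trigonometric polynomials realize any first-order jets fixed by the stabilizers.

For invariant trigonometric polynomials $f_1,\dots,f_r$, the matrix $Y(z)=(f_k(wz))$ factors as $Y=ZH$ with $H$ entire. This follows from the definition of a Hironaka basis.

An element of $W$ fixes $x+\mathrm iy$ exactly when it fixes $x$ and $x+y$. Stabilizers of complex points are thus generated by reflections. If $z$ is off the mirrors, its stabilizer is trivial, and the points $wz$ represent $r$ distinct $G$-orbits. We can then arrange $Y(z)=I$, so $Z(z)$ is invertible.

Suppose $z_0$ lies on exactly one mirror $\{\ell=0\}$, with reflection $\sigma$. Partition the cosets into blocks $\{Gw,Gw\sigma\}$. Different blocks give different orbits $Gwz_0$. For a block with two elements, the stabilizer of $wz_0$ in $G$ is trivial.

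For each block, choose an invariant with constant jet $1$ at $wz_0$. For a block with two elements, choose a second invariant with jet $\ell\circ w^{-1}$ there. Require both to have zero jets at the other blocks. This gives $r$ invariants, and hence a matrix $Y$.

In each block with two elements, replace row $Gw\sigma$ of $Y$ by
$$\frac{\text{row }Gw-\text{row }Gw\sigma}{2\ell}.$$
The new matrix is holomorphic, and at $z_0$ it is the identity up to ordering. Hence $\ell Y^{-1}$, and so $\ell Z^{-1}=\ell HY^{-1}$, is holomorphic near $z_0$.

Thus, near $x$, the matrix $\Delta_xZ^{-1}$ is holomorphic outside the pairwise intersections of mirrors. It extends across them by Riemann's second extension theorem, which removes analytic sets of complex codimension at least two. ∎

**Lemma E.2.** *Let $\delta(x)$ be the distance from $x\in\mathbb R^n$ to the union of the mirrors. Then $\|Z(x)^{-1}\|\le C\delta(x)^{-d}$ whenever $\delta(x)>0$.*

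**Proof.** Let $\mu_j$ be the entry of $Z^{-1}$ in row $j$ and the column of the trivial coset. Row $Gu$ of $Z(wz)$ is row $Guw$ of $Z(z)$. Consequently, entry $(j,Gw)$ of $Z(z)^{-1}$ is $\mu_j(wz)$, and $\mu_j$ is $G$-invariant. By cocompactness, it suffices to bound $\delta^d|\mu_j|$ near each real point $x$. This is immediate if $x$ lies on no mirror.

Otherwise, put $q=\Delta_x\mu_j$, which is analytic near $x$ by Lemma E.1. It satisfies $q\circ g=\det(g)q$ for $g\in G_x$, and so does each homogeneous term of its Taylor series. Thus $q$ vanishes at $x$ to order at least $\nu_x\ge N_x-d$. For $x'$ near $x$, the polynomial $\Delta_{x'}$ divides $\Delta_x$. The same argument at $x'$ shows that $q$ vanishes there to order at least $N_{x'}-d$.

Consider one chamber of the finite reflection group $W_x$. Choose affine coordinates $\tau_1,\dots,\tau_n$ centered at $x$ in which this chamber is $\{\tau_1,\dots,\tau_k\ge0\}$. Scale them so that the Taylor series of $q$ converges absolutely on the closed unit polydisc. There are finitely many chambers and orderings, so it suffices to treat the region
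$$0<\tau_1\le\dots\le\tau_k\le1,\qquad |\tau_l|\le1\quad(l>k).$$

Let $n_l$ count the mirrors containing the flat $\{\tau_1=\dots=\tau_l=0\}$, and put $n_0=0$. Each mirror through $x$ has an equation that is a nonnegative combination of $\tau_1,\dots,\tau_k$. Exactly $n_l-n_{l-1}$ of these equations have $\tau_l$ as their last variable. Put $\theta_l=\tau_l/\tau_{l+1}$ for $l<k$ and $\theta_k=\tau_k$. Then $0<\theta_l\le1$, and
$$|\Delta_x|\ge c\prod_{l=1}^k\tau_l^{\,n_l-n_{l-1}}=c\prod_{l=1}^k\theta_l^{\,n_l}.$$

Along the $l$-th flat, $q$ vanishes to order at least $n_l-d$ near $x$. Every monomial $\tau^\alpha$ in its Taylor series therefore satisfies $\alpha_1+\dots+\alpha_l\ge n_l-d$ for all $l\le k$. For such a monomial,
$$\tau_1^d\,|\tau^\alpha|\le\prod_{l=1}^k\theta_l^{\,d+\alpha_1+\dots+\alpha_l}\le\prod_{l=1}^k\theta_l^{\,n_l}.$$
Summing the series gives $\tau_1^d|q|\le C|\Delta_x|$. Since $\delta\le C\tau_1$, the claim follows. ∎

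### E.2 Proof of Theorem 3.7

**Part (i).** First let $f$ be an invariant trigonometric polynomial with frequencies of length at most $\Omega$, where $\Omega\ge1$. Write $f=\sum_jh_j\zeta_j$, so that $Zh=(f\circ w)_{Gw}$. We claim that
$$\|h_j\|_\infty\le C\,\Omega^d\|f\|_\infty.\tag{9}$$

By Cramer's rule, the frequencies of $h_j\det Z$ have length at most $\Omega+C$. The convex hull of the frequencies of a product is the Minkowski sum of the corresponding hulls. Since $\det Z$ is fixed and nonzero, the frequencies of $h_j$ have length at most $\Omega'=C\Omega$. Bernstein's inequality gives $\|\nabla h_j\|_\infty\le\Omega'\|h_j\|_\infty$.

Let $|h_j|$ attain its maximum at a point $x$ of the alcove $P$, and fix an interior point $p$ of $P$. Put
$$x'=(1-\theta)x+\theta p,\qquad\theta=(1+2\Omega'\operatorname{diam}P)^{-1}.$$
Then $|h_j(x')|\ge\frac12\|h_j\|_\infty$, and $\delta(x')\ge\theta\delta(p)$ by convexity. Lemma E.2 at $x'$ proves (9).

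We now use the dyadic description of Hölder spaces (Stein, 1993, Ch. VI, §5.3). Smooth radial frequency cutoffs write $f\in\mathrm{Lip}^s$ as $\sum_{k\ge0}f_k$, with frequencies $O(2^k)$ and $\|f_k\|_\infty=O(2^{-ks})$. Conversely, a series with frequencies $O(2^k)$ and norms $O(2^{-kt})$ has its sum in $\mathrm{Lip}^t$ when $t>0$ is not an integer.

Radial cutoffs commute with isometries, so each $f_k$ is an invariant trigonometric polynomial. By (9), its coefficients have norms $O(2^{-k(s-d)})$, and their frequencies are $O(2^k)$. Summing over $k$ gives $h_j\in\mathrm{Lip}^{s-d}_W$ with $f=\sum_jh_j\zeta_j$. Uniqueness follows from the invertibility of $Z$ on a dense set.

**Part (ii).** Place the origin at a point $x$ with $N_x-\nu_x=d$. Let $q$ be a homogeneous polynomial of degree $\nu_x$ as in the definition of $\nu_x$. Choose $v$ off the mirrors through the origin, with $q(v)\ne0$, and define
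$$Jf(\tau)=\sum_{w\in W_x}\det(w)\,q(wv)\,f(\tau wv).$$

For small $\tau>0$, the point $\tau v$ is interior to one alcove $K$, and all the points $\tau wv$ have the same image $y(\tau)$ in $P$. The alcove $wK$ belongs to the $G$-orbit of $K$ exactly when $w\in G_x$. This orbit therefore has total weight $|G_x|\,q(v)\ne0$. So $J$ has the form required by Lemma D.1.

If $p$ is a homogeneous polynomial of degree less than $d$, then $\sum_w\det(w)(qp)\circ w$ is divisible by $\Delta_x$ and has degree less than $N_x$. It is therefore zero. Taylor's formula now gives $J\xi(\tau)=O(\tau^d)$ for every $\xi\in\mathrm{Lip}^d_G$.

A decomposition of $f$ in bases $\xi_j\in\mathrm{Lip}^d_G$ gives
$$Jf(\tau)=\sum_j\varphi_j(y(\tau))\,J\xi_j(\tau).$$
For continuous coefficients, this lies in $\operatorname{span}\{J\xi_j\}+o(\tau^d)$. Lemma D.1 forces $s>d$.

For coefficients in $\mathrm{Lip}^t(P)$, Taylor expansion of $\varphi_j(y(\tau))$ gives
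$$Jf\in\operatorname{span}\{\tau^kJ\xi_j:\ k\in\mathbb Z,\ 0\le k<t\}+O(\tau^{t+d}).$$
Lemma D.1 forces $t+d\le s$. ∎

## Appendix F. Table of Derivative Losses for Planar Groups

In the plane, $G_x$ is either a rotation group or a reflection group. Hence $\nu_x$ is the number of mirrors of $G$ through $x$. It follows that $d$ is the largest number of concurrent mirrors of $W_a$ that are not mirrors of $G$. The table uses the inclusions $G\le W_a$ of Lin et al. (2026, App. G).

| $G$ | $W_a$ | $r$ | Loss $d$ for Hironaka bases | Loss in Theorem 3.4 |
|---|---|---|---|---|
| $p2mm,\ p4mm,\ p6mm$ | $G$ | 1 | 0 | 0 |
| $pm$ | $p2mm$ | 2 | 1 | 1 |
| $p2,\ p2mg,\ c2mm$ | $p2mm$ | 2 | 2 | 1 |
| $p1,\ pg,\ cm,\ p2gg$ | $p2mm$ | 4 | 2 | 1 |
| $p3m1,\ p31m$ | $p6mm$ | 2 | 3 | 1 |
| $p4$ | $p4mm$ | 2 | 4 | 1 |
| $p4gm$ | $p4mm$ | 4 | 4 | 1 |
| $p6$ | $p6mm$ | 2 | 6 | 1 |
| $p3$ | $p6mm$ | 4 | 6 | 1 |
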